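# Listing All Sparse Associations in Additive and Kernel CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse additive canonical correlation analysis (CCA) seeks nonlinear correlations that involve few coordinates of two random vectors. The problem is nonconvex, and its persistence theory concerns a global maximizer that alternating algorithms need not find. We solve the best-subset form of the problem to global accuracy $\epsilon$, assuming bounded kernels and a condition number $\kappa$ for the dependence within each vector. With $p$ variables and ridge parameter $\gamma$, we use $n=O(\kappa^2s^2\log p/(\gamma\epsilon)^2)$ samples and time $(\kappa/\epsilon)^{O(s)}\,\mathrm{poly}(n,p)$. The output is a single list of function pairs that attains, within $\epsilon$, the regularized canonical correlation of *every* set of $s$ variables. No eigengap, initialization or sparsity of the true canonical functions is needed, and the method extends to interactions of bounded order. Under the randomized Gap Exponential Time Hypothesis, the exponential factor is optimal up to the constant in the exponent. For fixed $\kappa$ and $\epsilon$ we also give a polynomial-time method that uses $s^{O(\log s)}$ variables, with the assumptions and sample size taken at that larger sparsity.

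## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) summarizes the dependence between $X\in\mathbb R^{p_1}$ and $Y\in\mathbb R^{p_2}$ by a pair of highly correlated linear combinations. Its nonparametric versions (Breiman & Friedman, 1985; Bach & Jordan, 2002) allow general functions. When $p=p_1+p_2$ is large, one would like these functions to be simple and to involve few variables. This leads to the problem

$$\max_{f,g}\ \mathrm{Corr}\Big(\sum_j f_j(X_j),\ \sum_l g_l(Y_l)\Big)\quad\text{s.t. at most } s \text{ components are nonzero,}\tag{1}$$

with some regularization of the components.

Balakrishnan, Puniyani & Lafferty (2012) introduced sparse additive CCA, with group $\ell_1$ constraints in place of the cardinality constraint. They proved that the empirical maximizer is persistent even when $\log p$ is of order $n^\xi$. They also observed that alternating algorithms, including the linear one of Witten et al. (2009), can fail badly from standard initializations. They proposed screening by marginal correlations, and suggested looking for biclusters among those correlations. Whether the global optimum can be found was left open.

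For linear problems, most polynomial-time guarantees assume that the leading population direction is itself sparse and separated by a gap. This is so for sparse CCA (Gao et al., 2017) and for sparse PCA with general covariance (Kumar et al., 2026). Problem (1) makes no such promise. A sparse association may lie beneath stronger dense ones, and it need not be a canonical pair of the full vectors. Guarantees at the exact sparsity are known under special structure, such as fixed rank (Del Pia, 2023) or, in regression, a banded or tree-shaped covariance (Das & Kempe, 2008). Exhaustive search takes time $p^{O(s)}$.

The closest work is that of Iakovidis & Pensia (2026) on linear sparse PCA. They search the graph of large covariances. Without any conditioning assumption, they come within a constant factor of the optimum using $s^{O(\log s)}$ variables. Such searches depend on each variable having few strong neighbors. In the nonparametric problem a variable can be strongly correlated with every variable on the other side, through a different function each time. The graph then gives no information.

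In this paper we show that there are nevertheless few distinct sparse associations, and that they can all be found. Suppose the kernels are bounded and each vector has condition number $\kappa$, in the sense of Section 2. We construct a list of $np\,(\kappa/\epsilon)^{O(s)}$ sets with the following property. Every set of $s$ variables whose regularized correlation exceeds $\epsilon$ contains a listed set that loses at most $\epsilon$. In particular, the regularized form of (1) is solved to fixed accuracy in polynomial time whenever $\kappa$ is fixed and $s=O(\log p)$. The richness of the function spaces affects only the polynomial factor. The same method handles interactions of any fixed order $k$, although $s$ variables then carry about $s^k$ components.

We prove a matching lower bound under the randomized Gap Exponential Time Hypothesis (Gap-ETH). For $\log p\asymp n^\xi$ and $s\asymp n^a$ in the persistence range $a<(1-\xi)/2$, it follows that an $s$-variable estimator can be persistent in polynomial time exactly when $a<\xi$. For larger $s$ we give a polynomial-time screening method whose output size is independent of both $p$ and the function spaces.

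In Section 2 we formulate the problem. In Sections 3 and 4 we describe the listing and screening procedures. In Section 5 we state the guarantees, and in Section 6 we discuss their limitations. Complete proofs follow in the supplementary material.

## 2. Best-subset kernel CCA

Index the coordinates of $Z=(X,Y)$ by $[p]$. A *component* is a nonempty set $\alpha\subseteq[p]$ of at most $k$ coordinates, all from $X$ or all from $Y$. Fix a collection of $m\ge2$ components. The additive model has $k=1$ and $m=p$. Let $q$ be the largest number of components contained in a set of $s$ variables, so that $q\le s^k$.

Each component has a kernel $K_\alpha$ with $K_\alpha(z,z)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H_\alpha$. An element $h=(h_\alpha)$ of $\mathcal H=\bigoplus_\alpha\mathcal H_\alpha$ defines a pair $(f,g)$, where $f$ is the sum of its $X$ components and $g$ is the sum of its $Y$ components. For $\gamma>0$ put

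$$V(f)=\mathrm{Var}\,f(X)+\gamma\sum_{\alpha\text{ in }X}\|h_\alpha\|^2,\qquad r(f,g)=\frac{\mathrm{Cov}(f(X),g(Y))}{\sqrt{V(f)V(g)}},$$

with $V(g)$ defined in the same way and $0/0=0$. For $S\subseteq[p]$ let $\mathcal H_S=\bigoplus_{\alpha\subseteq S}\mathcal H_\alpha$, and define

$$\rho(S)=\sup_{h\in\mathcal H_S}r(f,g),\qquad \rho_s=\max_{|S|\le s}\rho(S).\tag{2}$$

We use three quadratic forms:

$$C(h)=2\,\mathrm{Cov}(f,g),\qquad B(h)=V(f)+V(g),\qquad D(h)=\sum_\alpha\big(\mathrm{Var}\,h_\alpha+\gamma\|h_\alpha\|^2\big).$$

They satisfy $|C|\le B$. Rescaling $f$ against $g$ shows that $\rho(S)$ is the supremum of $C/B$ over the nonzero elements of $\mathcal H_S$.

Our one distributional assumption is the following, where $\kappa\ge1$.

**Condition $(\kappa,s)$.** *We have $B(h)\le\kappa D(h)$ for all $h\in\mathcal H$, and $B(h)\ge D(h)/\kappa$ for all $h\in\mathcal H_S$ with $|S|\le s$.*

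The condition concerns the laws of $X$ and $Y$ separately and places no restriction on their coupling. Its second inequality is automatic if $\kappa\ge1+1/\gamma$. In the additive model it holds with $\kappa=1$ when the coordinates within each vector are pairwise independent. It also holds when each vector has a Gaussian copula whose correlation matrix has spectrum in $[1/\kappa,\kappa]$ (Guo & Zhang, 2019).

**Reduction to matrices.** Given independent observations $Z_1,\dots,Z_n$, let $\hat B,\hat C,\hat D$ be the empirical forms. Restrict each $h_\alpha$ to the span of the functions $K_\alpha(\cdot,Z_i)$, and choose a $\hat D$-orthonormal basis of that span. Then $\hat B$ and $\hat C$ become block matrices on $\mathbb R^N$, with $N\le mn$.

In high dimensions, sampling noise can make their operator norms very large. We therefore solve a convex feasibility problem for symmetric matrices $\tilde B,\tilde C$:

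$$\|\tilde B\|,\|\tilde C\|\le3\kappa,\qquad \|\tilde B_{\alpha\beta}-\hat B_{\alpha\beta}\|,\ \|\tilde C_{\alpha\beta}-\hat C_{\alpha\beta}\|\le2\eta\quad\text{for all }\alpha,\beta.\tag{3}$$

Here $\eta=\epsilon/(192\kappa q)$, and $\|\cdot\|$ denotes the operator norm on matrices. Datta & Zou (2017) use a related projection for the Lasso.

Write $\Pi_\alpha$ for the projection onto block $\alpha$, and let $P_T=\sum_{\alpha\subseteq T}\Pi_\alpha$. For a matrix $M$, let $M_T$ be $P_TMP_T$ acting on the range of $P_T$. It remains to find the sets $T$ on which the pair $(\tilde C_T,\tilde B_T)$ has a large generalized eigenvalue.

## 3. Pruned inversion

A number $\zeta$ is a generalized eigenvalue on $S$ exactly when $(\zeta\tilde B-\tilde C)_S$ is singular. So we look for the singular principal submatrices of a symmetric matrix $M$ with $\|M\|\le1$.

Our approach is to try to invert all of the principal submatrices at once. To see the idea, take $k=1$ and suppose that they are all invertible. Möbius inversion gives matrices $\Psi_T$ with

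$$M_S^{-1}=\sum_{T\subseteq S}\Psi_T\quad\text{for every }S.$$

For $|T|\ge2$ these satisfy

$$M_T\Psi_T=-\sum_{j\in T}\Pi_jM\Psi_{T\setminus\{j\}}.\tag{4}$$

The terms on the right of (4) have orthogonal ranges. Also, the matrices $\Pi_jM\Psi_U$ that a set $U$ passes to its supersets are orthogonal pieces of the single matrix $M\Psi_U$. So if the inverses have norm at most $1/\theta$, the total squared norm grows by at most $\theta^{-2}$ from one cardinality to the next. Neither the $p$ ways to add a variable nor the $|T|!$ ways to reach $T$ enter this bound. Few of the $\Psi_T$ can therefore be large, and Algorithm 1 computes only those.

---

**Algorithm 1** Pruned inversion

**input** symmetric $M$ with $\|M\|\le1$, sparsity $s$, threshold $\theta\in(0,1]$

1. Set $R_\alpha=\Pi_\alpha$ for each component $\alpha$, and $R_T=0$ for all other sets.
2. Process the sets $T$ with $|T|\le s$ and $R_T\ne0$ in order of increasing size.
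   - **if** $\|R_T\|_F<2^{-s-1}$, *discard* $T$.
   - **else if** $M_T$ has an eigenvalue in $(-\theta,\theta)$, *report* $T$.
   - **else** *expand* $T$. Set $\Psi_T=M_T^{-1}R_T$. For each component $\alpha\not\subseteq T$ with $|T\cup\alpha|\le s$, update
   $$R_{T\cup\alpha}\leftarrow R_{T\cup\alpha}-\Pi_\alpha M\Psi_T.$$

**output** the reported sets

---

Using a bound on total squared mass to prune a search is familiar from the Fourier algorithms of Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Here the orthogonality in (4) takes the place of Parseval's identity.

The full *listing procedure* solves (3) and then runs Algorithm 1 on a multiple of $\zeta\tilde B-\tilde C$, for each $\zeta$ in a grid. For each reported $T$ it records the largest generalized eigenvalue on $T$, which we call the *score*, together with the corresponding pair $(\hat f_T,\hat g_T)$. The grid and $\theta$ are specified in Supplements B and C.

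## 4. Screening

When $s$ is much larger than $\log p$, we allow more than $s$ variables in exchange for polynomial time. In this section $k=1$.

Marginal correlations may eliminate nothing. For example, let $(\xi_{jl},\xi'_{jl})$ be independent pairs of random signs with correlation $1/2$. Let $X_j$ encode $(\xi_{jl})_l$ and let $Y_l$ encode $(\xi'_{jl})_j$. Then $\kappa=1$, yet every pair $(X_j,Y_l)$ has maximal correlation $1/2$.

We therefore track which *functions* of each variable are in use. The state of the search is a positive semidefinite matrix $\sigma$. Given a matrix $0\preceq A\preceq I$, the state evolves by

$$\Phi(\sigma)=\sum_j\Pi_jA\sigma A\Pi_j .$$

The variables that receive appreciable mass form a small window. If the window misses a variable that is needed, we guess that variable. Each guess reduces the trace of $\sigma$ by a large factor, so few guesses are required. This use of the trace resembles the postselection argument of Aaronson (2005).

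---

**Algorithm 2** Screening

**input** $0\preceq A\preceq I$ on $\mathbb R^N$, sparsity $s\ge2$, margin $\beta\in(0,1]$

1. Let $t\ge2$ be the least integer with $(1+\beta)^{t-1}\ge16st$, and put $b=(4s)^t$. **if** $N\le b$, return all variables with nonzero blocks. Otherwise put $L=\lceil\log N/\log b\rceil$.
2. Grow a tree from the root $\sigma=I$. A node is *pruned* if $\operatorname{tr}\sigma<b^{-2L}/16$. At each unpruned node of depth less than $L$, compute
$$\sigma_0=\Phi^t(\sigma),\qquad \sigma_j=\sum_{i=1}^t\Phi^{t-i}\big(\Pi_j\Phi^i(\sigma)\Pi_j\big)\quad(j\in[p]).$$
The node's window is $W=\{j:\operatorname{tr}\sigma_j\ge b^{-8}\operatorname{tr}\sigma\}$. Its children are $\sigma_0$ and the $\sigma_j$ with $j\notin W$.

**output** the window with the largest $\|A_W\|$

---

## 5. Main theoretical results

We first state the deterministic results, then their statistical consequences, and finally the lower bounds. Throughout, $0<\epsilon\le1/2$, $0<\delta\le1/2$ and $s\ge2$. Upper bounds on time count arithmetic operations, kernel evaluations and symmetric eigendecompositions. The procedures take $\kappa$ as an input.

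**Lemma 5.1 (Pruned inversion)** *Algorithm 1 reports or expands at most $4N(2^{k+3}/\theta^2)^s$ sets. If $|S|\le s$ and $M_S$ has an eigenvalue of modulus less than*

$$\nu=\tfrac12\big(\theta^2/2^{k+2}\big)^{s/2},$$

*then $S$ contains a reported set.*

The dimensions of the blocks enter only through the linear factor $N$.

**Theorem 5.2 (Listing)** *Let $B,C$ be symmetric block matrices on $\mathbb R^N$, and let $\Lambda\ge1$. Suppose that $\|B\|,\|C\|\le\Lambda$ and that $B_T\succeq\Lambda^{-1}I$ whenever $|T|\le s$. For $P_T\neq0$, let $\lambda(T)$ be the largest generalized eigenvalue of $(C_T,B_T)$.*

*In time $(2^k\Lambda/\epsilon)^{O(s)}\mathrm{poly}(N,m)$ one can compute a list of $N(2^k\Lambda/\epsilon)^{O(s)}$ sets of size at most $s$, such that every $S$ with $|S|\le s$ and $P_S\ne0$ contains a listed $T$ with $\lambda(T)\ge\lambda(S)-\epsilon$.*

Taking $B=I$ gives sparse and group-sparse PCA for matrices of bounded norm. Our main result applies the theorem to (2).

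**Theorem 5.3 (Global optimality)** *Assume Condition $(\kappa,s)$, and suppose that*

$$n\ge c\,\frac{\kappa^2q^2\log(m/\delta)}{\gamma^2\epsilon^2}\tag{5}$$

*for a universal constant $c$. The listing procedure takes time $(2^k\kappa/\epsilon)^{O(s)}\mathrm{poly}(n,m)$ and returns at most $mn(2^k\kappa/\epsilon)^{O(s)}$ entries.*

*With probability at least $1-\delta$, the following holds simultaneously for all families $\mathcal S$ of sets of size at most $s$ with $\max_{S\in\mathcal S}\rho(S)>\epsilon$. Some listed set is contained in a member of $\mathcal S$, and the highest-scoring such set $T$ satisfies*

$$r(\hat f_T,\hat g_T)\ge\max_{S\in\mathcal S}\rho(S)-\epsilon .$$

Taking $\mathcal S$ to consist of all sets of size at most $s$ solves (2) at the exact sparsity. The same list serves for separate budgets on $X$ and $Y$, for unequal measurement costs, and for excluding variables that have already been found. These choices may be made after seeing the data. The ordinary correlation of the returned pair is at least its regularized correlation.

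**Theorem 5.4 (Screening in polynomial time)** *Let $k=1$. There is a number*

$$\bar s=\exp\big(O(\kappa^4\epsilon^{-1}\log s\,\log(\kappa s/\epsilon))\big),$$

*depending only on $s,\kappa,\epsilon$, with the following property. Assume Condition $(\kappa,\bar s)$, (5) with $q=\bar s$, and $\rho_s>\epsilon$. Then in time polynomial in $n,p,\kappa,1/\epsilon$, with an absolute exponent, one can compute a pair using at most $\bar s$ variables such that $r(\hat f,\hat g)\ge\rho_s-\epsilon$ with probability at least $1-\delta$.*

The lower bounds use the following form of randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017). The restriction to bounded occurrence follows from the linear-size reduction of Papadimitriou & Yannakakis (1991).

**Gap-ETH.** *There are constants $c_0,\delta_0>0$ and $\Delta$ with the following property. Consider formulas with $\ell$ clauses of three literals each, in which every variable occurs at most $\Delta$ times. No randomized algorithm running in time $O(2^{c_0\ell})$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment violates at least $\delta_0\ell$ clauses.*

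**Theorem 5.5 (Optimality)** *Assume Gap-ETH. There are constants $c_1,\epsilon_0,R_0>0$ such that the following holds for every fixed $R\ge R_0$, in each of the cases*

$$\text{(i)}\ \ \kappa=2,\ \epsilon=1/R,\qquad\qquad\text{(ii)}\ \ \kappa=R,\ \epsilon=\epsilon_0.$$

*No randomized algorithm with access to samples runs in time $R^{c_1s}\mathrm{poly}(p)$ and returns, with probability $2/3$, a set $S$ with $|S|\le s$ and $\rho(S)\ge\rho_s-\epsilon$ on all additive problems satisfying Condition $(\kappa,s)$. This is so even for linear kernels, $p=O_R(s)$, and a constant $\gamma$ depending only on $R$.*

Since $\max(\kappa,1/\epsilon)\ge\sqrt{\kappa/\epsilon}$, the exponent $s\log(\kappa/\epsilon)$ in Theorem 5.3 has the right order.

Finally we return to persistence. Call an estimator *persistent* if it uses at most $s$ variables and $\rho_s-r(\hat f,\hat g)\to0$ in probability, uniformly over additive problems satisfying Condition $(\kappa,s)$.

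**Corollary 5.6 (Persistence)** *Fix $\kappa\ge2$, $\gamma\in(0,1]$, and rationals $0<\xi<1$ and $0<a<(1-\xi)/2$. Let $p=\lceil e^{n^\xi}\rceil$ and $s=\lceil n^a\rceil$. If $a<\xi$, there is a polynomial-time persistent estimator. If $a\ge\xi$ and Gap-ETH holds, there is none.*

The range $a<(1-\xi)/2$ is the cardinality analogue of the condition $C_fC_g=o(n^{(1-\xi)/2})$ of Balakrishnan et al. (2012). Their $\ell_1$ radii $C_f,C_g$ are at most $\sqrt s$ for normalized $s$-sparse coefficients. When $\xi\ge1/3$, the whole of this range is attained in polynomial time.

## 6. Discussion

We have shown that, for well-conditioned vectors, the cost of best-subset nonparametric CCA is single exponential in the number of selected variables. Under Gap-ETH this is also necessary.

Several limitations remain. The upper bound in Condition $(\kappa,s)$ is global, so strong factors shared by many coordinates make $\kappa$ large. Theorem 5.5(ii) shows that a price must be paid for large $\kappa$ in general, although a few factors might be handled more cheaply. Our results concern the cardinality constraint and do not solve the $\ell_1$-constrained program itself. We do not claim that the sample size (5) is optimal, and we have not optimized constants or tested the procedures on data. It is also open whether $\bar s$ in Theorem 5.4 can be made polynomial in $s$.

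## Supplementary material

### A. Proof of Lemma 5.1

Every update to $R_T$ comes from a strictly smaller set, so $R_T$ is final when $T$ is processed. Its range lies in that of $P_T$, so $\Psi_T$ is well defined. All sums below are over sets of size at most $s$.

**The energy bound.** Let $w=\theta^2/2^{k+1}$. For $v\in\mathbb R^N$ put $\mathcal E(v)=\sum_Tw^{|T|}|R_Tv|^2$. We claim that

$$\mathcal E(v)\le\theta^2|v|^2.\tag{6}$$

Fix $T$ and $\alpha\subseteq T$. The matrix $\Pi_\alpha R_T$ is a sum of terms of two kinds:

- the initial term $\Pi_\alpha$, if $T=\alpha$;
- the terms $-\Pi_\alpha M\Psi_U$, for expanded sets $U\ne T$ with $U\cup\alpha=T$.

Such a $U$ is determined by the proper subset $U\cap\alpha$ of $\alpha$. So there are at most $2^k$ terms in all.

Now write $|R_Tv|^2=\sum_\alpha|\Pi_\alpha R_Tv|^2$ and apply Cauchy–Schwarz to each summand. Each pair $(U,\alpha)$ contributes to at most one $T$, and that $T$ has $|T|\ge|U|+1$. Hence

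$$\mathcal E(v)\le2^kw\sum_\alpha|\Pi_\alpha v|^2+2^kw\sum_{U\text{ expanded}}w^{|U|}\sum_\alpha|\Pi_\alpha M\Psi_Uv|^2 .$$

The innermost sum equals $|M\Psi_Uv|^2\le\theta^{-2}|R_Uv|^2$. Thus $\mathcal E(v)\le\frac12\theta^2|v|^2+\frac12\mathcal E(v)$, which proves (6).

Summing (6) over an orthonormal basis gives $\sum_T\|R_T\|_F^2\le Nw^{-s}$. A reported or expanded set has $\|R_T\|_F^2\ge4^{-s-1}$. This proves the first assertion.

**The approximate inverse.** Suppose that $|S|\le s$ and that $S$ contains no reported set. Let $G$ be the sum of $\Psi_U$ over the expanded sets $U\subseteq S$, and let

$$J=\sum_{\substack{U\subseteq S\\ U\text{ expanded}}}\ \sum_{\substack{\alpha\subseteq S\\ \alpha\not\subseteq U}}\Pi_\alpha M\Psi_U .$$

Since $P_UM\Psi_U=R_U$, we have

$$P_SMG=\sum_{U\subseteq S\text{ expanded}}R_U+J.$$

Adding all initial values and all updates gives $\sum_{T\subseteq S}R_T=P_S-J$. Therefore

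$$P_SMG=P_S-\sum_{T\subseteq S\text{ discarded}}R_T.\tag{7}$$

The last sum has norm at most $2^s\cdot2^{-s-1}=1/2$. By (6) and Cauchy–Schwarz,

$$|Gv|\le\theta^{-1}\sum_{U\subseteq S}|R_Uv|\le(2/w)^{s/2}|v|.$$

Let $u$ be a unit eigenvector of $M_S$ with eigenvalue $\mu$. The range of $G$ lies in that of $P_S$, so (7) gives $\mu\,u^\top Gu\ge1/2$. Hence $|\mu|\ge\frac12(w/2)^{s/2}=\nu$. ∎

### B. Proof of Theorem 5.2

Put $\theta=\epsilon/(3\Lambda^4)$, and let $\nu\le\theta$ be as in Lemma 5.1. Take a grid of mesh at most $\nu$ in $[-\Lambda^2,\Lambda^2]$. For each grid point $\zeta$, run Algorithm 1 on

$$M(\zeta)=\frac{\zeta B-C}{2\Lambda^3},\tag{8}$$

which has norm at most one. List all reported sets. There are $O(\Lambda^2/\nu)$ runs, and each expanded set causes at most $m$ updates. So Lemma 5.1 gives the stated size and time.

Fix $S$. Since $|\lambda(S)|\le\Lambda^2$, some grid point has $|\zeta-\lambda(S)|\le\nu$. If $u$ is a unit vector with $C_Su=\lambda(S)B_Su$, then

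$$|M(\zeta)_Su|\le\nu\Lambda/(2\Lambda^3)<\nu.$$

By Lemma 5.1, that run reports some $T\subseteq S$. So there is a unit vector $x$ with $|(\zeta B_T-C_T)x|<2\Lambda^3\theta$. The vector $y=B_T^{1/2}x$ satisfies $|y|\ge\Lambda^{-1/2}$, and

$$\big|(\zeta I-B_T^{-1/2}C_TB_T^{-1/2})y\big|\le\Lambda^{1/2}\cdot2\Lambda^3\theta\le2\Lambda^4\theta\,|y|.$$

Some generalized eigenvalue on $T$ is therefore within $2\epsilon/3$ of $\zeta$. It follows that $\lambda(T)\ge\lambda(S)-\nu-2\epsilon/3\ge\lambda(S)-\epsilon$. ∎

### C. Proof of Theorem 5.3

**Concentration.** Consider $n$ independent copies of a random element of a Hilbert space, of norm at most one. The expected distance from their average to its mean is at most $n^{-1/2}$. By McDiarmid's inequality, this distance is at most

$$e_n=\big(1+\sqrt{2\log(2m^2/\delta)}\big)/\sqrt n$$

except with probability $\delta/(2m^2)$.

Apply this to the $m$ feature maps $K_\alpha(\cdot,Z)$ and to their $m^2$ tensor products. With probability at least $1-\delta$, every empirical covariance operator between two components is then within $3e_n$ of its population value. By (5), $3e_n\le\gamma\eta$. So

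$$|\widehat{\mathrm{Cov}}(u,v)-\mathrm{Cov}(u,v)|\le\gamma\eta\,\|u\|\|v\|\qquad\text{for all }\alpha,\beta\text{ and }u\in\mathcal H_\alpha,\ v\in\mathcal H_\beta.\tag{9}$$

We work on this event. Outside it, the procedure may stop without output.

**Feasibility of (3).** Both $D(h)$ and $\hat D(h)$ are at least $\gamma\|h\|^2$. So (9) gives $D\le2\hat D$ and $\hat D\le2D$.

Let $B^\circ,C^\circ$ be the matrices of the population forms on the span of the data, in the $\hat D$-orthonormal basis. Since $|C|\le B\le\kappa D\le2\kappa\hat D$, they have norm at most $2\kappa$. By (9), their blocks are within $\eta$ of those of $\hat B,\hat C$. The feasible set of (3) therefore contains a ball of radius $\eta$, and the ellipsoid method finds a feasible point in polynomial time.

**Comparison of quotients.** Put $\omega=6\kappa q\eta=\epsilon/32$. We use the following elementary fact about real numbers with $|C|\le B$ and $B>0$:

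$$|B'-B|\le\omega B,\quad|C'-C|\le\omega B\quad\Longrightarrow\quad\Big|\frac{C'}{B'}-\frac CB\Big|\le\frac{2\omega}{1-\omega}\le4\omega.\tag{10}$$

Let $|S|\le s$, and let $x$ lie in the range of $P_S$. It has at most $q$ nonzero blocks. The blocks of $\tilde B-B^\circ$ and $\tilde C-C^\circ$ have norm at most $3\eta$, so their quadratic forms at $x$ have modulus at most $3\eta q|x|^2$. Condition $(\kappa,s)$ gives $x^\top B^\circ x\ge|x|^2/(2\kappa)$. Thus (10) applies to $(\tilde B,\tilde C)$ at $x$. It also follows that $\tilde B_S\succeq I/(4\kappa)$.

By (9) and $B(h)\ge\gamma\|h\|^2$, fact (10) also applies to $(\hat B,\hat C)$ at every nonzero $h\in\mathcal H_S$.

Now suppose that $\rho(S)>\epsilon$. Take $h\in\mathcal H_S$ with $C(h)/B(h)>\epsilon$, so that $\hat C(h)>0$. Project each $h_\alpha$ onto the span of the data. This preserves its values at the observations and does not increase its norm, so it does not decrease $\hat C/\hat B$.

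We now use (10) three times: from the population to the empirical quotient at $h$, back again at the projection, and then to $(\tilde B,\tilde C)$. Taking the supremum over $h$ shows that the largest generalized eigenvalue $\tilde\lambda(S)$ of $(\tilde C_S,\tilde B_S)$ satisfies

$$\tilde\lambda(S)\ge\rho(S)-12\omega.\tag{11}$$

Conversely, suppose that $|T|\le s$ and $\tilde\lambda(T)>4\omega$. The corresponding eigenvector has $C/B\ge\tilde\lambda(T)-4\omega>0$. By the inequality of arithmetic and geometric means,

$$r(\hat f_T,\hat g_T)\ge\tilde\lambda(T)-4\omega.\tag{12}$$

Apply Theorem 5.2 to $(\tilde B,\tilde C)$ with $\Lambda=4\kappa$ and accuracy $\epsilon/2$. By (11), the best $S\in\mathcal S$ contains a listed set with score at least $\rho(S)-12\omega-\epsilon/2$. The selected set scores at least as much. By (12), its pair has $r\ge\rho(S)-16\omega-\epsilon/2=\rho(S)-\epsilon$. ∎

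### D. Proof of Theorem 5.4

**Lemma D.1** *Algorithm 2 runs in polynomial time and returns a set $W$ with $|W|\le tb^8$. If $\|A_S\|\ge(1+\beta)/2$ for some $S$ with $|S|\le s$, then $\|A_W\|>1/2$.*

*Proof.* The case $N\le b$ is immediate. Assume that $N>b$, so that $N\le b^L\le N^2$.

For a word $w=(j_1,\dots,j_t)\in[p]^t$ let $A_w=\Pi_{j_t}A\cdots\Pi_{j_1}A$, and let $n_j(w)$ count the occurrences of $j$ in $w$. Then

$$\sigma_0=\sum_wA_w\sigma A_w^\top,\qquad\sigma_j=\sum_wn_j(w)\,A_w\sigma A_w^\top.\tag{13}$$

The map $\Phi$ does not increase the trace. Hence $\operatorname{tr}\sigma_0\le\operatorname{tr}\sigma$ and $\sum_{j\ge1}\operatorname{tr}\sigma_j\le t\operatorname{tr}\sigma$. This gives $|W|\le tb^8$.

The traces at any one depth sum to at most $N(t+1)^L\le Nb^L$. So each depth has at most $16Nb^{3L}\le16N^7$ unpruned nodes. Since $t$ and $L$ are $O(\log N)$, the time is polynomial.

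Put $\lambda=\|A_S\|$, and suppose for a contradiction that every window has $\|A_W\|\le1/2$. Consider the subtree that follows only the children indexed by $0$ and by $j\in S\setminus W$. We attach a matrix $F$ to each of its nodes, with $F=P_S$ at the root. If a node has matrix $F$ and window $W$, its children receive

$$F_0=(P_{S\cap W}A)^tF,\qquad F_j=\sum_{i=1}^t(P_SA)^{t-i}\,\Pi_jA\,(P_{S\cap W}A)^{i-1}F .$$

Thus $F_0$ sums $A_wF$ over the words in $S^t$ that stay in $W$. Similarly, $F_j$ sums over those whose first letter outside $W$ is $j$. Consequently $A_S^tF=F_0+\sum_{j\in S\setminus W}F_j$. Iterating,

$$A_S^{tL}=\sum_{\text{leaves}}A_S^{t(L-d)}F,\tag{14}$$

where $d$ is the depth of the leaf.

We have two ways to bound the terms. First, every $F$ has range in that of $P_S$, and $\|A_{S\cap W}\|\le1/2\le\lambda/(1+\beta)$. Therefore

$$\|F_0\|\le\frac{\lambda^t}{16st}\|F\|,\qquad\|F_j\|\le t\lambda^t\|F\|.\tag{15}$$

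Second, each child is a sum of at most $s^t$ terms $A_wF$ with distinct words $w$, and in $F_j$ each word contains $j$. By Cauchy–Schwarz, (13) and induction, a node at depth $d$ satisfies

$$FF^\top\preceq s^{td}\sigma.\tag{16}$$

By (16) and $\lambda\ge1/2$, a pruned leaf contributes to (14) a term of norm at most

$$\lambda^{tL}(4s)^{td/2}\,b^{-L}/4\le\lambda^{tL}b^{-L/2}/4.$$

There are at most $(s+1)^L\le b^{L/2}$ leaves. So the pruned leaves contribute at most $\lambda^{tL}/4$ in total.

An unpruned leaf has depth $L$. If its path takes $J$ steps with nonzero index, its trace is at most $Nb^{-8J}\le b^{L-8J}$. This forces $J<L/2$, since otherwise the leaf would be pruned. By (15), the unpruned leaves contribute at most

$$\lambda^{tL}\sum_{J<L/2}\binom LJ(st)^J(16st)^{-(L-J)}\le\lambda^{tL}\,2^L\,16^{-L/2}\le\lambda^{tL}/2 .$$

The right side of (14) therefore has norm at most $\frac34\lambda^{tL}$. The left side has norm $\lambda^{tL}$, a contradiction. ∎

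To prove the theorem, put $\Lambda=4\kappa$, $\beta=\epsilon/(8\Lambda^4)$ and $\bar s=tb^8$. Since $t=O(\beta^{-1}\log(s/\beta))$, the number $\bar s$ has the stated size. Solve (3) with $q=\bar s$. By Supplement C, the bounds (11), (12) and $\tilde B_T\succeq\Lambda^{-1}I$ hold for all sets of size at most $\bar s$.

For each multiple $\zeta$ of $\epsilon/4$ in $[0,\Lambda^2]$, form $M(\zeta)$ from $(\tilde B,\tilde C)$ as in (8). Run Algorithm 2 on $A=(I-M(\zeta))/2$. Keep the output $W$ with the largest $\tilde\lambda(W)$.

Let $S$ attain $\rho_s$. By (11), $\tilde\lambda(S)>\epsilon/2$, so some grid point lies in $[\tilde\lambda(S)-\epsilon/2,\ \tilde\lambda(S)-\epsilon/4]$. At that point $M(\zeta)_S$ has an eigenvalue at most $-(\epsilon/4)/(2\Lambda^4)=-\beta$. Hence $\|A_S\|\ge(1+\beta)/2$.

Lemma D.1 now gives a set $W$ on which $M(\zeta)$ has a negative eigenvalue. So $\tilde\lambda(W)>\zeta\ge\tilde\lambda(S)-\epsilon/2$, and (11) and (12) complete the proof. ∎

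### E. Proof of Theorem 5.5

We pass from formulas to covering problems, in the manner of Feige (1998), and from covering to sparse fitting, in the manner of Natarajan (1995). We give the details because the dependence on the parameters matters.

**A covering problem.** Fix an integer $b\ge1$. Add fewer than $b$ clauses on fresh variables so that $b$ divides $\ell$. For large $\ell$ this reduces $\delta_0$ by at most half. Split the clauses into $s'=\ell/b$ groups of size $b$. Order the occurrences of each variable cyclically, and write $o^+$ for the successor of the occurrence $o$.

The universe $\mathcal U$ has one element for each clause, and two elements $(o,0),(o,1)$ for each occurrence. Thus $|\mathcal U|=7\ell$.

There is one set $E_v$ for each group and each assignment to the group's variables that satisfies its clauses. This set contains the group's clause elements. For each occurrence $o$ in the group whose variable has value $x$, it also contains $(o,x)$ and $(o^+,1-x)$. Every set has size $d=7b$. There are at most $7^bs'$ sets, and each element lies in at most $\phi=2\cdot7^b$ of them.

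A satisfying assignment gives $s'$ sets that partition $\mathcal U$.

Conversely, suppose that at most $s'$ sets leave $u$ elements uncovered. At most $u/b$ groups have no chosen set, so at most $u/b$ groups have more than one. Call a variable *good* if all its elements are covered and all its occurrences lie in groups with exactly one chosen set. At most $u+6u$ variables are not good.

For a good variable, covering both $(o^+,0)$ and $(o^+,1)$ forces $o$ and $o^+$ to receive the same value. So all its occurrences agree. These values satisfy every clause whose variables are all good, and at most $7\Delta u$ clauses remain. In the unsatisfiable case of Gap-ETH, any $s'$ sets therefore cover at most $(1-\delta_1)|\mathcal U|$ elements, where $\delta_1=\delta_0/(98\Delta)$.

**The distribution.** Let $(\xi_e)_{e\in\mathcal U}$ be independent uniform signs, and put

$$X_v=\frac1d\sum_{e\in E_v}\xi_e,\qquad Y=\operatorname{sign}\Big(\sum_{e\in\mathcal U}\xi_e\Big),$$

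with ties broken by a fair coin. Samples can be generated in polynomial time. Use linear kernels, $s=s'+1$ and $\gamma=\tau/d$, where $\tau\ge1$ is chosen below.

The covariance of $X$ is $G/d$, where $G_{vv'}=|E_v\cap E_{v'}|/d$. The matrix $G$ has unit diagonal and row sums at most $\phi$, so $0\preceq G\preceq\phi I$. Condition $(\kappa,s)$ therefore holds with $\kappa=\max\{2,(\phi+\tau)/(1+\tau)\}$.

By symmetry, every $X_v$ has the same covariance with $Y$, namely $\mu=\mathbb E|\sum_e\xi_e|/|\mathcal U|$. Khintchine's inequality gives $1/2\le|\mathcal U|\mu^2\le1$. If $S$ omits $Y$, then $\rho(S)=0$. Otherwise

$$\rho(S)^2=\frac{d\mu^2}{1+\gamma}\ \max_x\frac{(\sum_vx_v)^2}{x^\top Gx+\tau|x|^2},$$

where $x$ is supported on the $X$ variables in $S$, of which there are at most $s'$. If the corresponding sets partition $\mathcal U$, the maximum equals $s'/(1+\tau)$.

Suppose instead that they cover at most $(1-\delta_1)s'd$ elements. Cauchy–Schwarz, applied to the function $\sum_vx_v1_{E_v}$ and to $x$, gives

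$$x^\top Gx\ge\frac{(\sum_vx_v)^2}{(1-\delta_1)s'},\qquad|x|^2\ge\frac{(\sum_vx_v)^2}{s'}.$$

The maximum is then at most $s'/(1+\tau+\delta_1)$. The values of $\rho^2$ in the two situations differ by at least $\delta_1/(4(1+\tau)^3)$. So the values of $\rho$ differ by at least

$$\delta_1/\big(8(1+\tau)^3\big).\tag{17}$$

If $\epsilon$ is smaller than (17), an algorithm as in the theorem decides the gap problem. We accept exactly when the returned set contains $Y$ and covers more than $(1-\delta_1)|\mathcal U|$ elements.

**The parameters.** Let $b$ be the largest integer with $8(1+\phi)^3/\delta_1<R$. For $R\ge R_0$ we have $b=\Theta(\log R)$. Taking $\tau=\phi$ gives case (i). Taking $\tau=1$ gives case (ii), with $\epsilon_0=\delta_1/65$.

In both cases $R^{c_1s}\mathrm{poly}(p)=2^{O(c_1\ell)}\mathrm{poly}(\ell)$, where the constant in the exponent does not depend on $R$. For small enough $c_1$ this contradicts Gap-ETH. ∎

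### F. Proof of Corollary 5.6

Suppose that $a<\xi$. Apply Theorem 5.3 with $\epsilon=1/\log n$ and $\delta=1/p$. Since $2a+\xi<1$, condition (5) holds for large $n$. The time is $\exp(O(n^a\log\log n))\,\mathrm{poly}(p)=\mathrm{poly}(p)$. If $\rho_s\le\epsilon$, every $s$-variable pair, including the zero pair, is within $2\epsilon$ of the optimum. So the estimator is persistent.

Now suppose that $a\ge\xi$ and that a persistent estimator runs in time $p^{O(1)}$. Take the instances of Theorem 5.5(i). Their ridge parameter is $\phi/d\ge1$. Multiplying the kernels by $\gamma d/\phi\le1$ gives equivalent instances with the prescribed $\gamma$.

Given such an instance of sparsity $s$, choose $n$ with $\lceil n^a\rceil=s$. This is possible because $a<1$. For large $s$, the number $p=\lceil e^{n^\xi}\rceil$ exceeds the $O_R(s)$ variables of the instance, and $p\le2e^s$. Pad the instance to $p$ variables with independent signs, which contribute nothing to $\rho$.

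For every fixed $R$ and all large $s$, the estimator then attains accuracy $1/R$ with probability at least $2/3$. It does so in time $e^{O(s)}$, with a constant in the exponent that does not depend on $R$. For large $R$, the reduction in Supplement E then contradicts Gap-ETH. ∎
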